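\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dr}{\mathcal{D}}

\title{Thresholds for equilibrium and convergence in heterogeneous multi-strategy network games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$-strategy games among conformists, rebels, and stubborn agents on arbitrary networks with degrees between $1$ and $\Delta$, where $\Delta\ge2$. We ask how much local support conformists need for a pure strategy Nash equilibrium (PNE) to exist and to be reached. If $m>\Delta(\Delta-1)$, a PNE exists exactly when every conformist has a conformist or stubborn neighbor. For $\Delta\ge3$ this criterion fails at every smaller $m\ge2$, and for $\Delta\ge11$ and $6\le m\le\Delta(\Delta-1)$ deciding existence is NP-complete. We then determine the smallest lead that a common strategy must have among the non-rebel neighbors of each conformist to guarantee a PNE. It is $\lceil\Delta/2\rceil$ for $m\le\Delta+1$, and we find it for all larger $m$, up to rounding and a factor tending to one as $\Delta\to\infty$. Finally, we study asynchronous best-response dynamics with uniform tie-breaking in $n$-player games satisfying the criterion. They converge almost surely from every profile if $m\ge2\Delta^2+2$, but their worst-case speed changes only when $m$ is of order $\Delta^3$. The expected number of switches is at most $5\Delta^4n$ if $m\ge12\Delta^3$, whereas convergence can take time exponential in $n$ if $m$ is large and at most $\Delta^3/400$.
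\end{abstract}

\section{Introduction}

Coordination and anti-coordination are the two basic motives in games on networks \citep{JZ}. Either motive alone is well behaved. If all players try to match their neighbors, or all try to differ from them, the game has a potential \citep{MS}. A pure strategy Nash equilibrium (PNE) then exists, and myopic adjustment finds one; see also \citet{Ramazi}.

Many populations contain both motives, as well as individuals who never change their choice. A game with conformists, rebels, and stubborn agents is called a CRS game. A single conformist facing a single rebel is already a game of pursuit with no PNE. The basic question is therefore how much support from like-minded or committed neighbors a conformist needs in order to stop chasing the rebels around it.

For two strategies, deciding whether a PNE exists is NP-complete \citep{CY}. Sufficient conditions for existence or convergence require strong homophily or cohesiveness of one type \citep{Zhang,Arditti,CSZ}. The model with $m$ strategies was introduced by \citet{Pei}. They show that a PNE exists on any network if half of the neighbors of each conformist are conformists or stubborn agents committed to one common strategy. On lines and rings with $m\ge3$, they show that a single conformist or stubborn neighbor is necessary and sufficient. On trees of maximum degree $\Delta<m$, they show that this condition is necessary but can fail to be sufficient. These results leave open what lies between one neighbor and half of the neighbors, and their paper also asks whether equilibria are reached by adjustment dynamics. In related work, \citet{GS} study a max--min utility for conformists and rebels, a notion that differs from PNE when $m\ge3$. For general graphical games, many strategies relative to the degree do not make PNE existence tractable \citep{Ahunbay}.

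In this paper, we address the question of support on arbitrary networks of maximum degree at most $\Delta$. We first locate the point at which one supporting neighbor becomes enough. If $m>\Delta(\Delta-1)$, a PNE exists if and only if each conformist has a conformist or stubborn neighbor (Theorem~\ref{t:one}). For $\Delta\ge3$, this criterion fails at every smaller $m$. For $\Delta\ge11$ and $6\le m\le\Delta(\Delta-1)$, deciding existence is NP-complete (Theorem~\ref{t:hard}).

We next determine how much support is needed with fewer strategies. Support is measured by the lead of a common strategy over every rival among the non-rebel neighbors of a conformist. The critical lead is $\lceil\Delta/2\rceil$ for $m\le\Delta+1$. For large $\Delta$, it falls to $\lceil\Delta/3\rceil$ at $m=\Delta+2$, to about $\ln\Delta/\ln\ln\Delta$ at $m=2\Delta$, and to a constant at $m=\Delta^{1+\gamma}$ for fixed $\gamma>0$. One formula gives matching upper and lower bounds for all $m>\Delta$, up to rounding and a factor $1+o(1)$ (Theorems~\ref{t:exact} and~\ref{t:asym}).

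We finally turn to best-response dynamics with random activation and uniform tie-breaking. Suppose that each conformist has one supporting neighbor, with no further limit on the number of conformist--rebel edges. The dynamics converge almost surely from every profile when $m\ge2\Delta^2+2$ (Theorem~\ref{t:conv}). Fast convergence has a different threshold, of order $\Delta^3$. For $m\ge12\Delta^3$ the expected number of switches is linear in the number of players (Theorem~\ref{t:fast}). For large $m\le\Delta^3/400$ there are games and initial profiles for which convergence takes exponential time (Theorem~\ref{t:slow}).

Our analysis of the critical lead is related to frugal coloring, in which no color may appear too often in a neighborhood. The orders $\Delta^{1+1/k}$ and $\ln\Delta/\ln\ln\Delta$ occur there in the work of \citet{HMR} and \citet{MR}. Our upper bound uses the counting method of \citet{Rosenfeld}, which \citet{WW} applied to frugal coloring. Stubborn agents act as precolored vertices, and they change the answer when $m$ is close to $\Delta$. The dynamics resemble the resampling algorithm of \citet{MT}, except that the constraints on the rebels change whenever a conformist moves.

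Section 2 presents the model. Sections 3 and 4 treat existence with one supporting neighbor and with a given lead. Section 5 treats the dynamics, and Section 6 discusses the results.

\section{Model}

We use the model of \citet{Pei}.
\begin{itemize}
\item The $n$ players are the nodes of a simple undirected graph. They are divided into conformists $C$, rebels $R$, and stubborn agents $S$. The set of neighbors of player $i$ is $N_i$. Throughout, $\Delta\ge2$ and $1\le|N_i|\le\Delta$ for all $i$.
\item The strategy set $A$ has $m\ge2$ elements. Each stubborn agent has a fixed strategy, and $S_b$ is the set of those fixed at $b$. Two players, or the edge between them, \emph{agree} if the two play the same strategy.
\item The payoff of a conformist is the number of neighbors that agree with it. The payoff of a rebel is the number of neighbors that do not.
\end{itemize}

\begin{definition}
A strategy profile is a PNE if every conformist plays a most frequent strategy in its neighborhood and every rebel plays a least frequent one.
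\end{definition}

\begin{definition}
A game is \emph{supported} if every conformist has a neighbor in $C\cup S$. For an integer $k\ge1$, a game has \emph{margin $k$} if there is a strategy $a$ such that
\[
|N_u\cap(C\cup S_a)|-|N_u\cap S_b|\ge k\qquad\text{for all }u\in C\text{ and }b\ne a.
\]
The \emph{critical margin} $k^*(m,\Delta)$ is the least $k\ge1$ such that every $m$-strategy game with maximum degree at most $\Delta$ and margin $k$ has a PNE.
\end{definition}

Without stubborn agents, margin $k$ means that every conformist has at least $k$ conformist neighbors.

\begin{definition}
In each \emph{step} of the best-response dynamics, one player is activated uniformly at random. If this player is stubborn or already plays a best response, nothing changes. Otherwise it \emph{switches} to a uniformly random best response.
\end{definition}

The absorbing states of these dynamics are the PNE. In our constructions, a \emph{leaf} is a stubborn agent of degree one.

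\section{Equilibrium analysis: One supporting neighbor}

\subsection{Benchmark facts}

We need two known facts, which are Result 1 and Theorem 1(ii) of \citet{Pei}.

\begin{result}\label{r:known}
A CRS game has a PNE if (i) it has no rebels, or (ii) for some $a\in A$, every conformist has at least half of its neighbors in $C\cup S_a$.
\end{result}

In case (i), each switch increases the number of agreeing edges, so a PNE can be found in polynomial time. The next lemma is the observation that \citet{Pei} use for trees.

\begin{lemma}\label{l:basic}
A rebel of degree less than $m$ plays a best response if and only if it agrees with no neighbor. If all rebels have degree less than $m$, then at a PNE every conformist agrees with a neighbor in $C\cup S$.
\end{lemma}

\begin{proof}
Some strategy is absent from the neighborhood of such a rebel, which gives the first claim. A conformist playing a best response agrees with some neighbor, and at a PNE this neighbor cannot be a rebel.
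\end{proof}

\subsection{The threshold for the local criterion}

\begin{theorem}\label{t:one}
Let $m>\Delta(\Delta-1)$. A CRS game has a PNE if and only if it is supported. In that case a PNE can be found in polynomial time.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Delete the rebels and take a PNE of the remaining game. Since the game is supported, each conformist agrees with a neighbor. We put the rebels back one at a time, as in greedy distance-two coloring. Rebel $v$ avoids the strategies already assigned to its neighbors and to the neighbors of its conformist neighbors. A conformist $u\in N_v$ accounts for at most $\Delta-1$ excluded strategies, because the strategy of $u$ is also played in $N_u\setminus\{v\}$. Any other neighbor accounts for at most one. Hence a strategy remains for $v$.

In the final profile, no rebel agrees with a neighbor. Around a conformist, the strategy of each rebel occurs exactly once, while the conformist already earns at least one. Thus the profile is a PNE.

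\emph{Necessity.} Since $m>\Delta$, this follows from Lemma~\ref{l:basic}.
\end{proof}

For $\Delta=2$, this is the theorem of \citet{Pei} on lines and rings. For larger $\Delta$, the bound on $m$ cannot be lowered.

\begin{theorem}\label{t:hard}
Let $m\le\Delta(\Delta-1)$.
\begin{enumerate}
\item[(i)] If $\Delta\ge3$, there is a supported game on a tree with no PNE.
\item[(ii)] For fixed $\Delta\ge11$ and $m\ge6$, deciding whether a supported game has a PNE is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Partition $A$ into $j$ nonempty parts of size at most $\Delta-1$, where $j\le\Delta$ and $j<m$. For example, $j=\lceil m/(\Delta-1)\rceil$ will do. For each part take a conformist with one leaf for each strategy in that part, and join these $j$ conformists to one rebel $v$. Suppose that $v$ plays $b$ at a PNE. The conformist whose part contains $b$ sees $b$ twice and every other strategy at most once, so it plays $b$. This contradicts Lemma~\ref{l:basic}.

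(ii) Membership in NP is clear. Given a 3-SAT formula, we first apply a variant of the transformation of \citet{Tovey}. Replace each occurrence of a variable by a new copy, and put the three copies in each clause into classes $1,2,3$. If a variable has copies $z_1,\dots,z_s$ with $s\ge2$, add the clauses $z_i\Rightarrow z_i'$ and $z_i'\Rightarrow z_{i+1}$ cyclically. Here $z_i'$ is a new variable whose class differs from those of $z_i$ and $z_{i+1}$. Satisfiability is preserved, each variable lies in at most three clauses, and the variables of a clause have different classes.

Choose six distinct strategies $T_i,F_i$, $i=1,2,3$. Represent a variable of class $i$ by a conformist with four leaves playing $T_i$ (true) and four playing $F_i$ (false). For each clause, let $P$ be the set of two or three strategies that falsify its literals. Take the tree of part (i) with $j=\max\{3,\lceil m/(\Delta-1)\rceil\}$, placing the elements of $P$ in different parts. Replace each leaf with a strategy in $P$ by the player representing the corresponding variable. The resulting game is supported, and variable players have degree at most $11$.

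At a PNE, a variable player of class $i$ plays $T_i$ or $F_i$, because any other strategy occurs at most three times around it. If the resulting assignment falsified a clause, the argument of part (i) would apply to the tree of that clause. So the formula is satisfied.

Conversely, let the variable players follow a satisfying assignment. In each clause choose a true literal, and let the rebel play the strategy that would falsify it. Let each conformist in the tree of the clause copy its variable player if it has one, and a leaf otherwise. The rebel's strategy is played by no neighbor of the rebel and by no other neighbor of these conformists. The leaves of each such conformist play distinct strategies. Hence the rebel and these conformists play best responses. A variable player earns at least four and sees no other strategy more than four times. Thus the profile is a PNE.
\end{proof}

\section{Equilibrium analysis: The critical margin}

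For $m>\Delta$, write
\[
t=m-\Delta,\qquad \lambda=\frac{\Delta}{t+1}.
\]
For $x\ge\mu>0$, let $h(\mu,x)=x\ln(x/\mu)-x+\mu$. This function is homogeneous of degree one, and it is increasing and convex in $x$. Since its second derivative in $x$ is $1/x$,
\begin{equation}\label{e:h}
\frac{(x-\mu)^2}{2x}\le h(\mu,x)\le\frac{(x-\mu)^2}{2\mu}.
\end{equation}
Define $\kappa=\kappa(m,\Delta)>\lambda$ by
\[
h(\lambda,\kappa)=\ln\Delta .
\]
Roughly, a Poisson variable of mean $\lambda$ exceeds $\kappa$ with probability $1/\Delta$. We show that $\kappa$ gives the critical margin.

\subsection{Admissible assignments}

Fix $k\ge1$ and let all conformists play $a$. An assignment of strategies to a set $W\subseteq R$ is \emph{admissible} if no rebel in $W$ agrees with a neighbor in $C\cup S\cup W$, and no conformist has more than $k$ neighbors in $W$ with the same strategy.

\begin{lemma}\label{l:adm}
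(i) If the game has margin $k$ with respect to $a$, every admissible assignment to $R$ gives a PNE.

(ii) Suppose that all rebels have degree less than $m$, and that the non-rebel neighbors of each conformist are exactly $k$ leaves playing $a$. Then every PNE arises in this way.
\end{lemma}

\begin{proof}
(i) Rebels agree with no neighbor. Around a conformist, they add at most $k$ to the count of any $b\ne a$.

(ii) By Lemma~\ref{l:basic}, at a PNE every conformist plays $a$ and no rebel agrees with a neighbor. Each conformist earns $k$, so it sees no strategy more than $k$ times.
\end{proof}

The next lemma combines the counting method of \citet{Rosenfeld} and \citet{WW} with a Chernoff bound.

\begin{lemma}\label{l:count}
Let $F\subseteq R$, $\tau>\beta>0$, and $0<\mu\le k$. Suppose that each rebel in $F$ has at least $\tau$ strategies absent from its neighborhood whatever the other rebels play, and that each conformist has at most $\beta\mu$ neighbors in $F$. If
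\[
\Delta m\,e^{-h(\mu,k)}\le\tau-\beta,
\]
then $F$ has an admissible assignment.
\end{lemma}

\begin{proof}
Let $Z(W)$ be the number of admissible assignments to $W$, so $Z(\emptyset)=1$. We prove by induction on $|W|$ that $Z(W)\ge\beta Z(W\setminus\{v\})$ whenever $v\in W\subseteq F$.

Put $W'=W\setminus\{v\}$ and choose an admissible assignment to $W'$ uniformly at random. Restrictions of admissible assignments are admissible. So by induction, all members of a set $T\subseteq W'$ play a given strategy $b$ with probability at most $Z(W'\setminus T)/Z(W')\le\beta^{-|T|}$. For a conformist $u$, let $X$ be the number of its neighbors in $W'$ that play $b$. For $z\ge1$,
\[
\Ex z^X\le\sum_{T\subseteq N_u\cap W'}\Big(\frac{z-1}{\beta}\Big)^{|T|}\le e^{\mu(z-1)}.
\]
Taking $z=k/\mu$ gives $\Pb(X\ge k)\le e^{-h(\mu,k)}$.

We may give $v$ any strategy $b$ absent from its neighborhood, unless $X\ge k$ for $b$ and some conformist $u\in N_v$. There are at most $\Delta m$ pairs $(u,b)$. Hence the expected number of extensions, which equals $Z(W)/Z(W')$, is at least $\tau-\Delta me^{-h(\mu,k)}\ge\beta$.
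\end{proof}

For the lower bounds, we \emph{confine} a rebel to a set $B\subseteq A\setminus\{a\}$ by giving it one leaf for each strategy outside $B\cup\{a\}$. If this rebel has a conformist neighbor, it plays in $B$ in every admissible assignment.

\subsection{Exact values}

\begin{theorem}\label{t:exact}
(i) If $m\le\Delta+1$, then $k^*(m,\Delta)=\lceil\Delta/2\rceil$.

(ii) If $m>\Delta$, then $k^*(m,\Delta)\ge\lceil\lambda\rceil$, with equality if $108\,t^3\le\Delta/\ln\Delta$.
\end{theorem}

\begin{proof}
(i) The upper bound follows from Result~\ref{r:known}(ii). For $1\le k<\Delta/2$, take a conformist with $k$ leaves playing $a$ and $k+1$ rebel neighbors, all confined to the same single strategy. These rebels have degree $m-1\le\Delta$. The game has margin $k$ and no admissible assignment, so it has no PNE by Lemma~\ref{l:adm}(ii).

(ii) If $1\le k<\lambda$, then $k+tk+1\le\Delta$. Take a conformist with $k$ leaves playing $a$ and $tk+1$ rebel neighbors, all confined to the same set of $t$ strategies. These rebels have degree $\Delta$, and again there is no admissible assignment.

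Now let $108\,t^3\le\Delta/\ln\Delta$, and consider a game with margin $k=\lceil\lambda\rceil$. Each conformist has at most $\Delta-\lambda=t\lambda$ rebel neighbors. Let $F$ be the set of rebels with at least two conformist neighbors. Such a rebel sees at most $\Delta-1$ distinct strategies, so we take $\tau=t+1$, $\beta=t+\frac12$, and $\mu=t\lambda/\beta$. By \eqref{e:h},
\[
h(\mu,k)\ge h(\mu,\lambda)\ge\frac{\lambda}{2(2t+1)^2}\ge\frac{\Delta}{36t^3}\ge3\ln\Delta .
\]
The hypothesis implies $m\le2\Delta$ and $\Delta\ge4$, so Lemma~\ref{l:count} gives an admissible assignment to $F$.

Add the remaining rebels one at a time. Each has at least $t$ strategies absent from its neighborhood and at most one conformist neighbor. Fewer than $tk$ rebels have been placed around that conformist, so at most $t-1$ strategies have been used $k$ times there. Thus the assignment extends to $R$, and Lemma~\ref{l:adm}(i) applies.
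\end{proof}

\subsection{General case}

\begin{theorem}\label{t:asym}
For every $\varepsilon\in(0,1)$ there is $\Delta_0$ such that, for all $\Delta\ge\Delta_0$ and all $m>\Delta$,
\[
(1-\varepsilon)\kappa<k^*(m,\Delta)\le\lceil(1+\varepsilon)\kappa\rceil .
\]
If in addition $m\ge\Delta+2$ and $1\le k\le(1-\varepsilon)\kappa$, then for these fixed $m,\Delta,k$ it is NP-complete to decide whether a game with margin $k$ has a PNE.
\end{theorem}

\begin{proof}
Throughout, $\Delta$ is large and implicit constants depend only on $\varepsilon$.

\emph{Upper bound.} Consider a game with margin $k=\lceil(1+\varepsilon)\kappa\rceil$. Define $\delta>0$ by $(1-\delta)(1+\varepsilon)=1+\varepsilon/2$. We use Lemma~\ref{l:count} with $F=R$, $\tau=t$, $\beta=(1-\delta)t$, and $\mu=\lambda/(1-\delta)\le k$. Each conformist has at most $\Delta-\lambda=\beta\mu$ rebel neighbors. By homogeneity and convexity,
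\[
h(\mu,k)\ge h\big(\lambda,(1+\varepsilon/2)\kappa\big)\ge\ln\Delta+\frac\varepsilon2\,\kappa\ln\frac\kappa\lambda .
\]
By \eqref{e:h}, $\kappa\ln(\kappa/\lambda)=\ln\Delta+\kappa-\lambda\ge\ln\Delta+\sqrt{2\lambda\ln\Delta}$. Also $m/t\le1+2\lambda\le e^{2\sqrt\lambda}$. Therefore
\[
\frac{\Delta m}{t}\,e^{-h(\mu,k)}\le\Delta^{-\varepsilon/2}\exp\Big(2\sqrt\lambda-\frac\varepsilon2\sqrt{2\lambda\ln\Delta}\Big)\le\delta .
\]
Lemmas~\ref{l:count} and~\ref{l:adm}(i) give a PNE.

\emph{Lower bound.} Let $1\le k\le(1-\varepsilon)\kappa$. We need a game with margin $k$ and no PNE. By Theorem~\ref{t:exact}(ii), we may assume $k\ge\lambda$. Then $\ln\Delta\ge\lambda\,h(1,1/(1-\varepsilon))$, so $\lambda=O(\ln\Delta)$ and $t=\Omega(\Delta/\ln\Delta)$. Since $\kappa\le\max\{e^2\lambda,\ln\Delta\}$, we have $k=O(\ln\Delta)$. If $\lambda<1$, then $\kappa>1$ gives $h(\lambda,1)\le\ln\Delta$, and so $\lambda\ge1/(e\Delta)$. Hence $t\le e\Delta^2$ in all cases.

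Set
\[
j=\min\{\Delta-4,\lfloor\varepsilon t/4\rfloor\},\qquad \ell=t+j,\qquad r=\Delta-k,\qquad \theta=(1-\varepsilon)\lambda .
\]
Then $j=\Omega(\Delta/\ln\Delta)$ and $(1-\varepsilon)\Delta/2\le\theta\ell\le(1-3\varepsilon/4)\Delta$. Take $B\subseteq A\setminus\{a\}$ with $|B|=\ell$, and take $n_0=\Delta^3$ rebels. Fix an assignment of strategies in $B$ to these rebels, with frequencies $p_b$. Call a sample of rebels \emph{balanced} if no strategy occurs in it more than $k$ times.

Let $q_s$ be the probability that $s$ independent uniform draws are balanced, and let $f(x)=\Pb(\Po(x)\le k)$, where $\Po(x)$ is a Poisson variable of mean $x$. The function $f$ is log-concave, because
\[
-\frac{f'(x)}{f(x)}=\Big(\sum_{i=0}^k\frac{k!}{i!}\,x^{i-k}\Big)^{-1}
\]
is increasing. If the number of draws is $\Po(\theta\ell)$, the counts of the strategies are independent Poisson variables. Since $q_s$ is nonincreasing in $s$ and $\Pb(\Po(\theta\ell)\le r)\ge\frac12$,
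\[
\tfrac12q_r\le\prod_{b\in B}f(\theta\ell p_b)\le f(\theta)^\ell\le\exp\big(-\ell\,\Pb(\Po(\theta)=k+1)\big).
\]
We have $h(\theta,k)\le h(\theta,(1-\varepsilon)\kappa)=(1-\varepsilon)\ln\Delta$. The bound $k!\le e\sqrt k(k/e)^k$ then gives
\[
\ell\,\Pb(\Po(\theta)=k+1)\ge\frac{\theta\ell}{k+1}\cdot\frac{e^{-h(\theta,k)}}{e\sqrt k}=\Omega\Big(\frac{\Delta^\varepsilon}{(\ln\Delta)^{3/2}}\Big).
\]
The $r$ draws are distinct with probability at least $\frac12$. So a uniformly random set of $r$ rebels is balanced with probability at most $2q_r\le\exp(-\Delta^{\varepsilon/2})$.

Choose $\lfloor jn_0/(2r)\rfloor=\Omega(n_0/\ln\Delta)$ such sets independently. There are $\ell^{n_0}=\exp(O(n_0\ln\Delta))$ assignments, so with probability $1-o(1)$ none of them makes all the sets balanced. By the Chernoff bound, some rebel lies in more than $j$ sets with probability at most $n_0e^{-j/6}=o(1)$. Fix a family of sets for which no assignment makes all sets balanced and each rebel lies in at most $j$ sets.

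Delete rebels, also removing them from the sets, until the remaining set $W$ of rebels is minimal with the property that no assignment from $B$ makes all sets balanced. By minimality, every rebel of $W$ lies in some set. Join each set to a new conformist with $k$ leaves playing $a$. Confine all rebels to $B$, which takes $m-1-\ell=\Delta-1-j\ge3$ leaves for each. Rebels then have degree at most $\Delta-1$. This game has margin $k$, and it has no PNE by Lemma~\ref{l:adm}(ii).

\emph{Hardness.} Deciding whether a graph of maximum degree four is 3-colorable is NP-complete \citep{GJS}. It suffices to find a game as in Lemma~\ref{l:adm}(ii) with a rebel $v$ of degree at most $\Delta-4$ that takes exactly three strategies over all admissible assignments. Indeed, take one copy for each vertex of the given graph, and join the copies of $v$ along its edges. The resulting game has margin $k$, and it has a PNE exactly when the graph is 3-colorable.

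If $k\ge\lambda$, take the game just constructed and remove three leaves from one rebel $v\in W$. In every admissible assignment, $v$ plays one of the three released strategies. By the minimality of $W$, each of them is possible.

If $k<\lambda$, consider a conformist adjacent to $v$, to $k$ leaves playing $a$, and to $tk$ private rebels confined to a set $B$ of size $t$. Its degree is at most $\Delta$. The private rebels must use every strategy of $B$ exactly $k$ times, so the effect on $v$ is precisely to exclude $B\cup\{a\}$. Since $t\ge2$, we can exclude all but three strategies with $\lceil(m-4)/t\rceil\le\Delta/2$ such conformists.
\end{proof}

Table~\ref{tab} lists the values that follow from Theorems~\ref{t:one}, \ref{t:exact}, and~\ref{t:asym}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Number of strategies & Critical margin\\
\midrule
$m\le\Delta+1$ & $\lceil\Delta/2\rceil$\\
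$m=\Delta+t$, with $t\ge1$ fixed & $\lceil\Delta/(t+1)\rceil$\\
$m=\Delta+t$, with $1\le t=o(\Delta/\ln\Delta)$ & $(1+o(1))\,\Delta/(t+1)$\\
$m\sim c\Delta$, with $c>1$ fixed & $(1+o(1))\ln\Delta/\ln\ln\Delta$\\
$m\sim\Delta^{1+\gamma}$, with $\gamma>0$ fixed and $1/\gamma\notin\mathbb Z$ & $\lceil1/\gamma\rceil$\\
$m>\Delta(\Delta-1)$ & $1$\\
\bottomrule
\end{tabular}
\caption{The critical margin $k^*(m,\Delta)$ for large $\Delta$.}\label{tab}
\end{table}

\section{Dynamic analysis: Best responses}

In all games of this section, $m$ exceeds every degree. A rebel therefore switches only when it agrees with a neighbor, and its new strategy is uniform among those absent from its neighborhood. We write $\Gamma$ for the number of pairs $(u,\{v,v'\})$ in which $v$ and $v'$ are distinct rebel neighbors of the conformist $u$ and play the same strategy.

\subsection{Convergence from every profile}

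\begin{theorem}\label{t:conv}
If $m\ge2\Delta^2+2$, then in every supported game the dynamics reach a PNE almost surely from every profile.
\end{theorem}

\begin{proof}
The state space is finite, so it suffices to find a sequence of switches from any profile to a PNE. Call a strategy \emph{safe} for a rebel if no other player within distance two plays it. There are at most $\Delta^2$ such players. Split $A$ into sets $A_1$ and $A_2$ of size greater than $\Delta^2$. Each of them always contains a safe strategy.

Call a profile \emph{calm} if no rebel agrees with a neighbor. A calm profile can be reached by switches of rebels alone. A \emph{round} from a calm profile consists of one switch by a conformist, after which the rebel neighbors that now agree with it switch in turn to safe strategies in $A_1$. The result is again calm. By finiteness, we can reach a set $\mathcal K$ of calm profiles that is closed under rounds and whose members are mutually reachable by rounds. Any quantity that is monotone under the rounds in $\mathcal K$ is constant on $\mathcal K$.

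Consider a round in $\mathcal K$ in which a conformist $u$ with payoff $p$ switches to $b$. Rounds never increase $\Gamma$, and this round would decrease it if two rebel neighbors of $u$ played $b$. So at most one does, and at least $p$ neighbors of $u$ in $C\cup S$ play $b$. It follows that the number of agreeing edges within $C\cup S$ never decreases in $\mathcal K$, and hence is constant. The number of rebels playing in $A_2$ never increases, so it too is constant. We conclude:
\begin{quote}
$(*)$ In a profile of $\mathcal K$, if a conformist with payoff $p$ can improve, then each of its best responses lies in $A_1$ and is played by exactly one rebel neighbor and exactly $p$ neighbors in $C\cup S$.
\end{quote}
Every conformist has positive payoff in $\mathcal K$. Otherwise $(*)$ with $p=0$ would show that its highest attainable payoff is one. The strategy of a neighbor in $C\cup S$ would then be a best response, contrary to $(*)$.

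We now maintain two profiles, initially equal: an auxiliary profile $x\in\mathcal K$ and the actual profile $x'$. They differ only on a set $P$ of rebels, each of which plays a safe strategy from $A_2$ in $x'$. Then $x'$ is calm, and each conformist has the same payoff in both profiles.

If $x'$ is not a PNE, some conformist $u$ with payoff $p\ge1$ has a best response $b$ played by at least $p+1\ge2$ neighbors in $x'$. By safety, none of these neighbors is in $P$, so they also play $b$ in $x$. By $(*)$, $b$ is a best response in $x$ and lies in $A_1$. Moreover, the same neighbors of $u$ play $b$ in both profiles, and exactly one of them is a rebel $v\notin P$. Let $u$ switch to $b$ in both profiles. Then let $v$ switch to a safe strategy from $A_1$ in $x$, and to a safe strategy from $A_2$ in $x'$. The strategies of the rebels in $P$ remain safe in $x'$, so we may add $v$ to $P$ and continue. After at most $|R|$ repetitions, $x'$ is a PNE.
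\end{proof}

By Theorem~\ref{t:hard}(i), the order $\Delta^2$ is best possible. The following heuristic suggests why speed has a different threshold. A switching rebel matches another rebel at a common conformist with probability about $\Delta^2/m$. That conformist may leave its only supporter to follow the pair. When both rebels have fled, it copies neighbors at random, and it dislodges about $\Delta$ rebels before finding its supporter again. Thus one switch by a rebel can cause about $\Delta^3/m$ more. The next two theorems prove that this ratio decides the worst-case speed, up to a constant factor.

\subsection{Fast convergence}

\begin{theorem}\label{t:fast}
If $m\ge12\Delta^3$, then in every supported game and from every profile, the expected number of switches before a PNE is reached is at most $5\Delta^4n$. The expected number of steps is at most $5\Delta^4n^2$.
\end{theorem}

\begin{proof}
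We count events in the first $T$ steps. Let $I$ and $J$ be the numbers of switches by rebels and by conformists. Call a switch by a conformist \emph{blind} if its neighbors play pairwise distinct strategies, and let $B$ be the number of blind switches.

\emph{Step 1: Switches by conformists.} Let $\Psi$ be the number of agreeing edges with at least one conformist endpoint. A switch by a conformist raises $\Psi$ by at least one, and a switch by a rebel lowers it by at most $\Delta$. Hence
\begin{equation}\label{e:J}
J\le n\Delta/2+\Delta I .
\end{equation}

\emph{Step 2: Blind switches.} Let $\Phi$ be $\Psi$ minus the number of conformists that agree with a rebel neighbor. A switch by a conformist does not lower $\Phi$ and does not change $\Gamma$. With probability at least $1/\Delta$, a blind switch copies a neighbor in $C\cup S$, and then it raises $\Phi$ by at least one.

When a rebel $v$ switches, $\Phi$ falls by the number of conformist neighbors that agreed with both $v$ and another rebel neighbor. For each of them, a pair counted by $\Gamma$ is destroyed. The expected number of pairs created is at most $\Delta^2/(m-\Delta)$, so $\Phi-\Gamma$ falls by at most this amount in expectation. Since $\Phi-\Gamma$ stays in an interval of length $n\Delta^2$,
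\begin{equation}\label{e:B}
\Ex B\le n\Delta^3+\frac{\Delta^3}{m-\Delta}\,\Ex I .
\end{equation}

\emph{Step 3: Switches by rebels.} Whenever a rebel $v$ switches to a strategy $b$, start a \emph{watch}. The watch ends as soon as another player within distance two of $v$ plays $b$, possibly at once, and otherwise at time $T$. It must end before $v$ can switch again. If it ends because a conformist neighbor switches to $b$, then that switch is blind, since $b$ occurred only once around the conformist. Each blind switch ends at most one watch in this way. Call any other ending by an appearance of $b$ a \emph{collision}, and let $K$ be the number of collisions. Then
\begin{equation}\label{e:I}
I\le n+B+K .
\end{equation}

Condition on the history up to a step in which $v$ is activated and is about to switch. Its new strategy $b$ is uniform on a set $A'$ with $|A'|\ge m-\Delta$. Let $X$ be the number of switches by other players within distance two of $v$ during the watch. We claim that
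\begin{equation}\label{e:coll}
\Pb(\text{collision})\le\frac{2(\Delta^2+1+\Ex X)}{m-\Delta}.
\end{equation}

To prove this, generate the later random choices as follows. A switching rebel takes the first strategy absent from its neighborhood in a fresh random ordering of $A$. A switching conformist copies the first neighbor playing a most frequent strategy in a fresh random ordering of its neighbors. Both rules give a uniform best response.

Using the same activations and orderings, run an auxiliary process in which $v$ plays a new symbol $\star\notin A$ instead of $b$. Stop it when a neighbor copies $\star$, or at time $T$. This process is independent of $b$. Let $c_1,\dots,c_s$ be the distinct elements of $A'$ played within distance two of $v$ during it, in order of first appearance. At most $\Delta^2$ of them are present at the start, and each later one requires a switch.

Before the step in which $b$ appears in this list, the two processes make the same moves, with $\star$ read as $b$. In particular, a rebel neighbor of $v$ can choose differently only by choosing $b$ in the auxiliary process. Therefore, if $b$ is not in the list, there is no collision and $\Delta^2+X\ge s$. If $b=c_i$, then $\Delta^2+X\ge i-1$. Given the auxiliary process, a collision thus has probability at most $s/|A'|$. The conditional mean of $\Delta^2+1+X$ is at least $s/2$, because $i$ is uniform when $b$ is in the list. Averaging proves \eqref{e:coll}.

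Each switch is counted in $X$ for at most $\Delta^2$ watches. Summing \eqref{e:coll} over the watches, and using \eqref{e:J} and $2\Delta^2+1\le\frac98\Delta^3$, we get
\[
\Ex K\le\frac{2(\Delta^2+1)\Ex I+2\Delta^2\,\Ex(I+J)}{m-\Delta}\le\frac{\Delta^3}{m-\Delta}\Big(\frac{17}4\Ex I+n\Big).
\]

\emph{Step 4: Conclusion.} Since $m-\Delta\ge11\Delta^3$, the last bound together with \eqref{e:B} and \eqref{e:I} gives
\[
\Ex I\le n+n\Delta^3+\frac n{11}+\frac{21}{44}\Ex I .
\]
Hence $\Ex I\le3\Delta^3n$, and \eqref{e:J} gives $\Ex(I+J)\le5\Delta^4n$. Now let $T\to\infty$. Each step taken outside a PNE is a switch with probability at least $1/n$, which gives the bound on steps.
\end{proof}

\subsection{Slow convergence}

We use a standard drift estimate of the kind developed by \citet{Hajek}.

\begin{lemma}\label{l:drift}
Let $(\xi_s)$ be an adapted process with increments at most $K$ in absolute value, let $\ell>0$ and $\xi_0\ge\alpha+\ell$, and let $\tau$ be a stopping time. Suppose that the conditional mean increment is at least $\gamma>0$ whenever $s<\tau$ and $\alpha\le\xi_s<\alpha+\ell$. Then, for some $c=c(K,\gamma)>0$ and all $T$,
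\[
\Pb\big(\xi_s<\alpha\text{ for some }s\le\min\{T,\tau\}\big)\le Te^{-c(\ell-K)}.
\]
\end{lemma}

\begin{proof}
For $c=\min\{1/K,\gamma/K^2\}$, the process $e^{-c\xi_s}$ is a supermartingale while $s<\tau$ and $\xi_s\in[\alpha,\alpha+\ell)$. Each passage below $\alpha+\ell$ starts at height at least $\alpha+\ell-K$. By optional stopping, it goes below $\alpha$ by time $\tau$, without first returning to $\alpha+\ell$, with probability at most $e^{-c(\ell-K)}$. There are at most $T$ such passages.
\end{proof}

\begin{theorem}\label{t:slow}
There is a constant $m_0$ with the following property. If $m_0\le m\le\Delta^3/400$, then there is $c>0$ such that, for infinitely many $n$, some supported $n$-player game satisfies:
\begin{enumerate}
\item[(i)] the dynamics reach a PNE almost surely from every profile;
\item[(ii)] from some profile, with probability at least $1-e^{-cn}$, no PNE is reached within $e^{cn}$ steps.
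\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The game.} Let $r=\lceil(300m)^{1/3}\rceil$ and $\sigma=r^2/m$. For large $m$ we have $r+1\le\Delta$ and $300\le\sigma r\le301$, and $\sigma$ is as small as we wish.

By \citet{MSS}, for infinitely many $\nu$ there is a simple $r$-regular bipartite graph with $\nu$ nodes on each side whose biadjacency matrix has second singular value at most $2\sqrt{r-1}$. Let its sides be $C$ and $R$. By the expander mixing lemma, the number of edges between $P\subseteq C$ and $F\subseteq R$ satisfies
\begin{equation}\label{e:mix}
e(P,F)\le r|P||F|/\nu+2\sqrt{r|P||F|}.
\end{equation}
Give every conformist and every rebel one leaf playing $a$, so that $n=4\nu$. The game is supported and has maximum degree $r+1$. Since $m\ge2(r+1)^2+2$ for large $m$, part (i) follows from Theorem~\ref{t:conv}.

Call a conformist \emph{plain} if its rebel neighbors play distinct strategies. Start from a profile in which only the leaves play $a$ and all conformists are plain. It can be built greedily because $m-1>r(r-1)$. No rebel ever plays $a$ afterwards.

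Let $\rho_u$ be the number of rebel neighbors that agree with the conformist $u$. A plain conformist switches only if it does not play $a$ and $\rho_u=0$, and it then copies one of its $r+1$ neighbors uniformly. A conformist that is not plain can switch only to a strategy played by at least two rebel neighbors, and it does so when activated if $\rho_u\le1$. We track the following quantities.
\begin{itemize}
\item $L$ is the number of conformists not playing $a$. Among them, $L_0$ have $\rho_u=0$.
\item $Z$ is the number of conformists that are not plain. Among them, $Z_a$ play $a$ and $Z_2$ have $\rho_u\ge2$.
\item $M=L+Z_a$, and $\mathcal M$ is the set of conformists that it counts.
\item $\mathcal Y$ is the set of rebels that agree with a neighbor, and $Y=|\mathcal Y|$.
\item $D$ is the sum of $\rho_u$ over the conformists with $\rho_u\ge2$.
\item $Q$ is the sum, over conformists $u$, of $r$ minus the number of distinct strategies played by the rebel neighbors of $u$.
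\end{itemize}
If $M>0$, the profile is not a PNE, because a member of $\mathcal M$ can improve or agrees with a rebel neighbor.

\emph{Step 2: Drifts.} For a function $g$ of the profile, let $\dr g$ be $n$ times its expected change in one step. We claim that
\begin{align}
\dr L&\ge Z_a-L/r,\label{d1}\\
\dr L_0&\ge L-2L_0-Z,\label{d2}\\
\dr Z_2&\ge Z-\tfrac32D,\label{d3}\\
\dr Q&\le2\sigma Y-D,\label{d4}
\end{align}
and that, if $M\le\nu/16$,
\begin{align}
\dr Y&\ge\tfrac34L_0-2Z-D-Y-\tfrac18(M+Y),\label{d5}\\
\dr Z_a&\ge\tfrac\sigma6\,(Y-21M/r)-3Z_a.\label{d6}
\end{align}

For \eqref{d1}, each conformist counted by $Z_a$ leaves $a$ when activated. A conformist counted by $L$ returns to $a$ with probability at most $1/(r+1)$ when activated.

For \eqref{d2}, at least $L-L_0-Z$ conformists have $\rho_u=1$. Each of them joins the count $L_0$ when its matching rebel is activated. A conformist leaves this count only by its own switch.

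For \eqref{d3}, there are $Z-Z_2$ conformists that join the count $Z_2$ when activated. A conformist leaves it only when one of its $\rho_u$ matching rebels switches. The total loss is thus at most $D$, and $Z_2\le D/2$.

For \eqref{d4}, let $v\in\mathcal Y$ switch from $b$ to $b'$. The term of a conformist $u\in N_v$ gains one if another rebel neighbor of $u$ plays $b'$, and loses one if another plays $b$. The expected total gain is at most $r(r-1)/(m-r-1)\le2\sigma$. A loss occurs for each of the $D$ pairs $(u,v)$ in which $\rho_u\ge2$ and $v$ agrees with $u$.

For \eqref{d5}, each rebel of $\mathcal Y$ leaves $\mathcal Y$ when activated. A switch by a conformist $u$ removes at most $\rho_u$ rebels from $\mathcal Y$, and these losses total at most $Z+D$. There are at least $L_0-Z$ plain conformists counted by $L_0$. When activated, such a conformist $u$ adds a rebel to $\mathcal Y$ with probability $(r-|N_u\cap\mathcal Y|)/(r+1)$. These gains total at least $\frac34L_0-Z-e(\mathcal M,\mathcal Y)/r$. For large $r$, \eqref{e:mix} gives
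\[
e(\mathcal M,\mathcal Y)/r\le Y/16+(M+Y)/\sqrt r\le(M+Y)/8 .
\]

For \eqref{d6}, let $F$ be the set of rebels with at least $r/2$ neighbors in $\mathcal M$. By \eqref{e:mix}, $r|F|/2\le r|F|/16+2\sqrt{rM|F|}$, so $|F|\le21M/r$. A rebel $v\in\mathcal Y\setminus F$ has more than $r/2$ conformist neighbors that are plain and play $a$. For each such neighbor $u$, the other $r-1$ rebel neighbors of $u$ play distinct strategies, none equal to $a$. Fewer than $r/2$ of these strategies occur in $N_v$. So when $v$ switches, it takes one of them with probability at least $r/(3m)$, and then $u$ joins the count $Z_a$. The expected gain from $v$ is at least $\sigma/6$. A conformist leaves the count $Z_a$ only by switching or by becoming plain, and at most two rebels can make it plain by a single switch. This proves the claim.

\emph{Step 3: A function with positive drift.} Define
\[
W=Z_2-3Q,\qquad X=L_0+4Y+10W,\qquad V=3L+Z_a+\frac{\sigma}{30}X .
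\]
By \eqref{d3} and \eqref{d4},
\begin{equation}\label{e:W}
\dr W\ge Z+D-6\sigma Y .
\end{equation}
Suppose that $M\le\nu/16$. By \eqref{d2}, \eqref{d5}, and \eqref{e:W}, and since $L+Z\ge M$ and $\sigma\le1/120$,
\[
\dr X\ge L+Z-\tfrac12M-\big(\tfrac92+60\sigma\big)Y\ge\tfrac12M-5Y .
\]
By \eqref{d1} and \eqref{d6}, $\dr(3L+Z_a)\ge\sigma Y/6-4M/r$. The terms in $Y$ cancel, and $\sigma r\ge300$ gives
\begin{equation}\label{e:V}
\dr V\ge\frac{\sigma M}{60}-\frac{4M}r\ge\frac Mr\qquad\text{if }M\le\nu/16 .
\end{equation}
Since $L_0\le L$, $Z_2\le L$, $Y\le rL$, and $\sigma r\le301$, we also have
\begin{equation}\label{e:size}
M+\sigma W/3\le V\le45M .
\end{equation}

\emph{Step 4: Persistence.} The increments of $W$ and $V$ are bounded in terms of $m$ alone. Initially $W=0$ and $V\ge3\nu$. Let $\eta=10^{-4}$.

If $W\le-\eta r\nu/2$, then $Z\ge Q/r\ge\eta\nu/6$. For large $m$, \eqref{e:W} and $Y\le\nu$ then give $\dr W\ge\eta\nu/12$. As $n=4\nu$, this is a positive drift per step that does not depend on $\nu$. Let $\tau$ be the first time at which $W<-\eta r\nu$. By Lemma~\ref{l:drift}, $\Pb(\tau\le T)\le Te^{-c_1\nu}$ for large $\nu$, where $c_1>0$ depends only on $m$.

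Before time $\tau$, \eqref{e:size} gives $M\le V+\nu/32$. So whenever $\nu/64\le V\le\nu/32$, we have $\nu/2880\le M\le\nu/16$, and \eqref{e:V} gives $\dr V\ge\nu/(2880r)$. By Lemma~\ref{l:drift} again, $V$ falls below $\nu/64$ by time $\min\{T,\tau\}$ with probability at most $Te^{-c_2\nu}$, where $c_2>0$ depends only on $m$.

Outside these two events, $M\ge V/45>0$ throughout the first $T$ steps. Taking $T=\lceil e^{cn}\rceil$ with $c>0$ small proves (ii).
\end{proof}

\section{Discussion}

\subsection{Concluding remarks}

\citet{Pei} suggest that equilibrium depends on how well conformists are supported. Our results quantify this on arbitrary networks and show that more strategies can substitute for support. In the worst case, extra strategies do not reduce the required margin until $m$ exceeds $\Delta+1$. The margin then falls as in Table~\ref{tab}. Once $m>\Delta(\Delta-1)$, one supporting neighbor is enough, however many conformist--rebel edges there are.

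Existence does not imply quick convergence. In the games of Theorem~\ref{t:slow}, a PNE is easy to compute and is eventually reached, yet conformists can chase rebels for an exponentially long time. A simulation that fails to converge is therefore not by itself evidence that no PNE exists.

\subsection{Possible extensions}

Our lower bounds use stubborn agents, and for the critical margin this is essential. \citet{MR} prove that, for large $\Delta$, every graph of maximum degree $\Delta$ has a proper $(\Delta+1)$-coloring in which each color occurs $O(\ln\Delta/\ln\ln\Delta)$ times in any neighborhood. In a game without stubborn agents, take such a coloring and move all conformists to one additional strategy. This shows that a margin of order $\ln\Delta/\ln\ln\Delta$ suffices at $m=\Delta+2$. With stubborn agents, Theorem~\ref{t:exact} requires $\lceil\Delta/3\rceil$. The critical margin without stubborn agents for $3\le m\le\Delta$ is not determined here.

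\subsection{Future studies}

Three further questions remain. First, we do not know whether the bound $2\Delta^2+2$ in Theorem~\ref{t:conv} can be lowered to the existence threshold $\Delta(\Delta-1)+1$. Second, the upper bound in Theorem~\ref{t:asym} is proved by counting, and we give no efficient algorithm or adjustment process that attains it. Third, Theorem~\ref{t:slow} uses uniform tie-breaking, and conformists who remember which neighbors were reliable may converge quickly with fewer strategies.

\end{document}
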